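# The Discarded Diagonals of Rand-QLP Determine Every Singular Value to Within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized QLP decomposition (Rand-QLP) performs three unpivoted QR factorizations and discards the triangular factors of the first two. We ask how much their diagonals reveal about the singular values. We show that the first diagonal alone determines each singular value of any real matrix of rank $n$ to within a factor $O(\log n)$, with any fixed probability and without a spectral gap. For the $k$th singular value the factor is of order $\sqrt{\log(2k)\log(2(n-k+1))}$. No estimator based on this diagonal does better when $k\ge\sqrt n$. Using all three diagonals, we obtain the factor $O((\log n)^{1/3})$, whereas the usual estimates, the diagonal entries of the last factor, can be wrong by $n^{1/6-o(1)}$.

**Keywords:** singular values, randomized QLP, unpivoted QR, random determinants, minimax estimation.

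## 1. Introduction

Singular values determine the numerical rank and the conditioning of a matrix. They are often estimated by the diagonal of a triangular factor, which is available at no extra cost. A recent example is the Rand-QLP algorithm of Kaloorazi, Liu, Chen and de Lamare [1]. Given ${\bf A}\in\mathbb R^{m\times n}$ with $m\ge n$, and a standard Gaussian ${\bf\Omega}\in\mathbb R^{m\times n}$, it computes the unpivoted QR factorizations

$$
{\bf A}^T{\bf\Omega}=\bar{\bf Q}{\bf R}_1,\qquad {\bf A}\bar{\bf Q}={\bf QR}_2,\qquad {\bf A}^T{\bf Q}={\bf PL}^T. \tag{1}
$$

The *L-values* $|L_{kk}|$ serve as estimates of the singular values $\sigma_1\ge\dots\ge\sigma_n$. The factors ${\bf R}_1$ and ${\bf R}_2$ are never used.

This paper asks what can be learned from their diagonals. Read one entry at a time, the diagonal of ${\bf R}_1$ is a poor guide to the spectrum. Read as a whole, it gives a far better worst-case guarantee than the L-values do.

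### 1.1 Contributions

We construct an explicit estimator of $\log\det({\bf I}+e^u{\bf A}^T{\bf A})$ from the diagonal of ${\bf R}_1$. The increments of its error obey a bound that depends on neither the dimension nor the spectrum.

We filter this estimator to recover each $\sigma_k$, with the correct index, to within a logarithmic factor.

We prove a lower bound for all estimators based on this diagonal. In particular, the best factor attainable for every $k$ is $\Theta(\log n)$.

### 1.2 Organization

Section 2 discusses earlier work, and Section 3 describes the estimator. Section 4 states the bounds, whose proofs are in the appendix. Section 5 compares the estimator with the L-values, and Section 6 concludes.

## 2. Related Work

Stewart [2] introduced the pivoted QLP decomposition and observed that its L-values follow the singular values. Huckaby and Chan [3] analyzed this behavior in terms of spectral gaps. The proof of [1, Theorem 1] controls the singular values of the leading block of ${\bf L}$ through gap ratios and an inverse Gaussian matrix.

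Gap-free guarantees for rank-revealing factorizations involve powers of the dimension. The factor is of order $\sqrt{k(n-k)}$ for strong rank-revealing QR [4] and for randomized URV [5, 6]. These guarantees concern singular values of blocks. Gopal and Martinsson [7] combined randomized URV with power iteration, in an algorithm closely related to (1). Becker, Folberth and Grigori [8] tested the diagonal of randomized URV as an estimate of the spectrum. Wang and Townsend [9] found the exact law of the largest principal angle for a Gaussian sketch. We know of no earlier subpolynomial guarantee for estimating all indices $k$ from such a diagonal, and of no lower bound for arbitrary estimators.

Several of our tools are classical.

- The expectation of a Gaussian Gram determinant is a multiple of an elementary symmetric polynomial; see [10]. These polynomials also govern volume sampling [11].
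- Martingale expansions of log-determinants go back to Girko [12]. Rouault [13] studied the process of Gram determinants for identity covariance, and Dereziński et al. [14] gave first-order approximations of the residual for general covariance.
- Our filter is an instance of the inversion of convolution transforms [15].
- Our lower bound uses Le Cam's method with matched moments, as in [16], together with Chebyshev rational functions.

The main new step is an expansion of the log-determinants with bounded remainder, uniformly over all spectra (Lemma 4).

## 3. Proposed Algorithm

### 3.1 Description

Put $r_j=|({\bf R}_1)_{jj}|$. If $\bf A$ has rank $\rho<n$, then almost surely exactly $r_1,\dots,r_\rho$ are nonzero. They have the same law as for the $\rho\times\rho$ diagonal matrix of nonzero singular values. For the upper bounds we may therefore assume that the rank is $n$.

Let $\kappa$ be the probability density proportional to $\exp(-y^2-\cosh(y/2))$, and define

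$$
h(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\kappa(y+\mathrm it)\,dt .
$$

The function $h$ is real and has integral one. Since $\operatorname{Re}\cosh((y+\mathrm it)/2)\ge0$ for $|t|\le\pi$, it satisfies $|h(y)|\le Ce^{-y^2}$. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

**Algorithm 1.** *Input:* $r_1,\dots,r_n$ and an index $k$.

1. For $0\le l\le n$, put $D_l=r_1^2\cdots r_l^2$ and $W_l(u)=(l+1)D_le^{lu}/l!$.
2. Define
$$\widehat F(u)=3\log\sum_{l=0}^n W_l(u)-4\log\sum_{l=0}^nW_l(u)^{1/2}.$$
3. Let $\widehat u_k$ be the smallest minimizer of $(\widehat F*h)(u)-(k-\tfrac12)u$ over $u\in\mathbb Z$.
4. Return $\widehat\sigma_k=e^{-\widehat u_k/2}$.

A minimizer exists because $\widehat F$ has asymptotic slopes $0$ and $n$.

### 3.2 Intuition

Let $F(u)=\sum_i\log(1+\sigma_i^2e^u)$. The sum $\sum_lD_le^{lu}/l!$ has expectation $e^{F(u)}$. Its logarithm is biased, however, and the slope of the bias can imitate a whole singular value. The two sums in Step 2 carry different powers of $1+F''(u)$, and the coefficients $3$ and $-4$ cancel the bias.

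The derivative $F'$ counts singular values through a logistic step. The tails of this step are only exponential, so a distant cluster of $n$ singular values can hide a single one. Convolution with $h$ replaces the step by one with doubly exponential tails, while amplifying errors by only a constant. Step 3 then finds where the count passes $k-\frac12$.

## 4. Error Bounds and Computational Cost

### 4.1 Error Bounds

#### 4.1.1 The characteristic polynomial

**Theorem 1.** *Let $\mathcal E=\widehat F-F$. For every $\bf A$, all $u,u'\in\mathbb R$ and $0\le t\le c$,*

$$
\mathbb E\exp\big(t|\mathcal E(u)-\mathcal E(u')|\big)\le C\exp\big(Ct^2|u-u'|\big).
$$

*Proof.* See Appendix A.3.

#### 4.1.2 Singular values

**Theorem 2.** *Let $\bf A$ have rank $n$, and let $t\ge1$. For each $k$, with probability at least $1-Ct^{-c}$,*

$$
\frac{\sigma_k}{t\log(2k)}\le\widehat\sigma_k\le t\log\big(2(n-k+1)\big)\,\sigma_k. \tag{2}
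$$

*Suppose the singular values occupy $\nu$ dyadic intervals $[2^i,2^{i+1})$. Then, with probability at least $1-C\nu t^{-c}$, all the $\widehat\sigma_k$ are simultaneously within a factor $t\log(2n)$ of the corresponding $\sigma_k$.*

*Proof.* See Appendix A.4.

Note that $\nu\le2+\log_2(\sigma_1/\sigma_n)$. Multiplying $\widehat\sigma_k$ by a known number makes (2) symmetric, with factor $t\gamma_{n,k}$, where

$$
\gamma_{n,k}=\sqrt{\log(2k)\log(2(n-k+1))}.
$$

The other two diagonals improve the bound. By (1),

$$
{\bf A}^T{\bf AA}^T{\bf\Omega}={\bf P}({\bf L}^T{\bf R}_2{\bf R}_1).
$$

Thus the entrywise product of the three diagonals is the input of Algorithm 1 for the matrix ${\bf AA}^T{\bf A}$, whose singular values are $\sigma_k^3$.

**Corollary.** *Apply Algorithm 1 to $|L_{jj}({\bf R}_2)_{jj}({\bf R}_1)_{jj}|$, $j=1,\dots,n$, and take the cube root of the output. With probability at least $1-Ct^{-c}$, the result is within a factor $(t\log(2n))^{1/3}$ of $\sigma_k$.*

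#### 4.1.3 Optimality

**Theorem 3.** *Let $1\le k\le n$, and let $\widetilde\sigma>0$ be any estimator, possibly randomized, that sees only $r_1,\dots,r_n$. There is an $n\times n$ diagonal matrix with $\sigma_k>0$ for which, with probability at least $1/3$,*

$$
\max\Big\{\frac{\widetilde\sigma}{\sigma_k},\frac{\sigma_k}{\widetilde\sigma}\Big\}\ge c\sqrt{\log(2k)\,\log\big(2\min\{k,n-k+1\}\big)} .
$$

*Proof.* See Appendix A.5.

For $k\ge\sqrt n$ the right side is at least $c\gamma_{n,k}$, so Theorems 2 and 3 match. The optimal factor is $\Theta(\log n)$ for the median singular value and $\Theta(\sqrt{\log n})$ for the smallest.

### 4.2 Computational Cost

One evaluation of $\widehat F$ takes $O(n)$ arithmetic and elementary-function operations and does not access $\bf A$. The proof of Theorem 2 tolerates a uniformly bounded absolute error in $\widehat F*h$, so the convolution need not be computed accurately. We assume exact arithmetic in (1).

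## 5. Comparison with the L-values

Take ${\bf A}=\operatorname{diag}(\tau,1,\dots,1)$ with $\tau^6=n/\log n$. Let $\bf x$ be the first row of the orthogonal QR factor of $\bf\Omega$. It is uniform on the sphere. Put $\beta_j=\sum_{i\le j}x_i^2$, and let ${\bf\Omega}_j$ consist of the first $j$ columns of $\bf\Omega$. Then

$$
\det({\bf\Omega}_j^T{\bf A}^{2p}{\bf\Omega}_j)=\det({\bf\Omega}_j^T{\bf\Omega}_j)\big(1+(\tau^{2p}-1)\beta_j\big).
$$

The product $L_{11}^2\cdots L_{jj}^2$ is the ratio of these determinants for $p=3$ and $p=2$. Hence $L_{jj}^2\le1+\tau^6x_j^2$.

With probability tending to one, $\max_jx_j^2\le3\log n/n$. Every L-value is then at most $2$, although $\sigma_1=(n/\log n)^{1/6}$. The Corollary recovers $\sigma_1$ from the same run to within $O((\log n)^{1/3})$.

This comparison is asymptotic. We have neither optimized the constants nor run numerical tests.

## 6. Conclusion

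The diagonal of one unpivoted QR factorization of a Gaussian sketch determines each singular value to within $O(\log n)$, and this order is optimal. The three diagonals of Rand-QLP give $O((\log n)^{1/3})$. We have not determined the exact rate for $k=n^{o(1)}$, or whether using the three diagonals separately can beat their product.

## Appendix

Write $\|Y\|_*=\inf\{t>0:\mathbb Ee^{|Y|/t}\le2\}$. This is a norm, and $O_*(1)$ denotes a random variable whose norm is at most $C$. If $\mathbb Ee^{cY}\le C$, then $Y_+=O_*(1)$. We write $x\asymp y$ when $cy\le x\le Cy$.

### A.1 Elementary symmetric polynomials

Let $\bf B$ be positive semidefinite, with nonzero eigenvalues $\mu_1\ge\dots\ge\mu_\rho$. Let $e_l$ be their elementary symmetric polynomials, and put $F(u)=\log\det({\bf I}+e^u{\bf B})$.

Consider independent Bernoulli variables with means $\mu_ie^u/(1+\mu_ie^u)$. Their sum $S$ has law

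$$
p_l=e_l\,e^{lu-F(u)},
$$

with mean $F'(u)$ and variance $F''(u)$. Define $V_x=F''(u)$ when $F'(u)=x$, and $V_0=V_\rho=0$. Since $|F'''|\le F''$, the function $V$ is 1-Lipschitz. In particular $V_x\le\min\{x,\rho-x\}$.

By Newton's inequalities, $s_l=\log(e_{l-1}/e_l)$ increases with $l$. Darroch's theorem [17] states that every mode of a sum of independent Bernoulli variables is at distance less than one from its mean. At $u=s_l$, both $l-1$ and $l$ are modes. Therefore

$$
l-1<F'(s_l)<l,\qquad s_{l'}-s_l=\int_{F'(s_l)}^{F'(s_{l'})}\frac{dx}{V_x}. \tag{3}
$$

**Lemma 1.**

*(a) For an integer $1\le\Delta\le\min\{l,\rho-l\}$, put $K_\Delta(l)=2\log e_l-\log e_{l-\Delta}-\log e_{l+\Delta}$. Then*

$$
\frac{\Delta(\Delta-1)}{V_l+\Delta}\le K_\Delta(l)\le\frac{\Delta(\Delta+1)}{V_l-\Delta},
$$

*where the upper bound requires $\Delta<V_l$.*

*(b) Let $l$ be a mode at $u$, and put $v=1+V_l$. Then*

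$$
v\asymp1+F''(u),\qquad p_l\asymp v^{-1/2},\qquad p_{l'}\le Cv^{-1/2}e^{-c|l'-l|/\sqrt v}.
$$

*Consequently $\sum_{l'}p_{l'}^{1/2}\asymp v^{1/4}$.*

*Proof.* We have $K_\Delta(l)=\sum_{j=1}^\Delta(s_{l+j}-s_{l+1-j})$. By (3), the $j$th term is an integral over a subinterval of $[l-\Delta,l+\Delta]$ of length between $2j-2$ and $2j$. This gives (a).

In (b), the first claim follows from $|l-F'(u)|<1$. Chebyshev's inequality gives $p_l\ge cv^{-1/2}$. The reverse bound follows by Fourier inversion from $|\mathbb Ee^{\mathrm itS}|\le e^{-F''(u)(1-\cos t)}$.

Since $l$ is a mode, $s_l\le u\le s_{l+1}$ whenever these numbers are defined. Hence (3) gives

$$
\log\frac{p_l}{p_{l\pm\Delta}}\ge\sum_{j=1}^\Delta\frac{(j-2)_+}{V_l+\Delta}\ge\frac{c\Delta}{\sqrt v}-C .
$$

This proves the decay estimate and the upper bound on the sum. The lower bound follows from $\sum p_{l'}^{1/2}\ge p_l^{-1/2}$. ∎

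For $1\le d\le\rho$, define

$$
\pi_i^{(d)}=\frac{\mu_i\,e_{d-1}(\mu\setminus\mu_i)}{d\,e_d(\mu)},\qquad \theta({\bf B})=\frac{\operatorname{tr}{\bf B}^2}{(\operatorname{tr}{\bf B})^2}.
$$

The number $d\pi^{(d)}_i$ is the probability that the $i$th Bernoulli variable equals one, given $S=d$. Thus $\pi^{(d)}$ is a probability vector with entries at most $1/d$.

**Lemma 2.** *Write $\pi=\pi^{(d)}$ and $\pi'=\pi^{(d')}$, with Euclidean norms.*

*(a) $\sum_i(\pi_i+\pi_i')|\pi_i-\pi_i'|\le4|d-d'|/(dd')$.*

*(b) $\|\pi\|^2\le4\theta({\bf B})$.*

*(c) $0\le1/d-\|\pi\|^2\le C(1+V_d)/d^2$.*

*Proof.* (a) Let $d<d'$. Newton's inequalities for $\mu\setminus\mu_i$ give $d\pi_i\le d'\pi_i'$. Hence $\|\pi-\pi'\|_1\le2(d'-d)/d'$. Also $\pi_i+\pi_i'\le2/d$.

(b) If $d\theta\ge1/4$, use $\|\pi\|^2\le1/d$. Otherwise,

$$
d\,e_d\ge e_{d-1}\sum_{i\ge d}\mu_i\ge e_{d-1}(1-\sqrt{d\theta})\operatorname{tr}{\bf B}.
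$$

This gives $\pi_i\le2\mu_i/\operatorname{tr}{\bf B}$.

(c) The case $d=\rho$ is immediate. Otherwise choose $u$ with $F'(u)=d$, so that $d$ is the mode. Let $Y$ count the Bernoulli variables that take their less likely value, with ties broken arbitrarily. Then $\mathbb EY\le2V_d$. By Jensen's inequality and Lemma 1(b),

$$
\sum_id\pi_i(1-d\pi_i)\le\mathbb E[Y\mid S=d]\le\log\frac{\mathbb Ee^Y}{p_d}\le C(1+V_d).
$$

The left side equals $d-d^2\|\pi\|^2$. ∎

### A.2 Expansion of the log-determinants

Let ${\bf B}_0=\operatorname{diag}(\sigma_i^2)$. Unless another matrix is indicated, $e_l$, $s_l$, $V_l$ and $F$ refer to ${\bf B}_0$.

By rotational invariance, there are independent standard Gaussian vectors ${\bf g}_1,\dots,{\bf g}_n$ such that, with ${\bf g}={\bf g}_{j+1}$,

$$
r_{j+1}^2={\bf g}^T{\bf B}_j{\bf g},\qquad {\bf B}_{j+1}={\bf B}_j-{\bf B}_j{\bf gg}^T{\bf B}_j/r_{j+1}^2 .
$$

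Almost surely ${\bf B}_j$ has rank $n-j$. Let $\mathbb E_j$ denote expectation given ${\bf g}_1,\dots,{\bf g}_j$.

The matrix determinant lemma gives

$$
r_{j+1}^2\det({\bf I}+x{\bf B}_{j+1})=\det({\bf I}+x{\bf B}_j)\;{\bf g}^T{\bf B}_j({\bf I}+x{\bf B}_j)^{-1}{\bf g}.
$$

For $j\le l$, put $M_l(j)=D_j\,(l-j)!\,e_{l-j}({\bf B}_j)$. Comparing coefficients of $x^{l-j-1}$ yields

$$
\frac{M_l(j+1)}{M_l(j)}=X_{l,j}:=\sum_i(\pi_{l,j})_i\,g_i^2 .
$$

Here $\pi_{l,j}=\pi^{(l-j)}({\bf B}_j)$, and the $g_i$ are the coordinates of ${\bf g}_{j+1}$ in an eigenbasis of ${\bf B}_j$. This basis is the same for all $l$. Define

$$
\xi_l(j)=\log\frac{M_l(j)}{M_l(0)}=\sum_{i<j}\log X_{l,i},\qquad \xi_l=\xi_l(l)=\log\frac{D_l}{l!\,e_l}.
$$

We use two facts about Gaussian quadratic forms. The first is the standard bound

$$
\mathbb E\exp\Big(t\sum_ia_i(g_i^2-1)\Big)\le e^{2t^2\|a\|^2}\qquad\text{if }|t|\,\|a\|_\infty\le\tfrac14. \tag{4}
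$$

For the second, put $d=l-j$. The vector $\pi_{l,j}$ is a convex combination of vectors with exactly $d$ nonzero entries, each equal to $1/d$. Therefore

$$
\mathbb E_jf(X_{l,j})\le\mathbb Ef(\chi_d^2/d)\qquad\text{for convex }f. \tag{5}
$$

**Lemma 3.** *For $j\le l$,*

$$
\xi_l(j)=\sum_{i<j}(X_{l,i}-1)-\sum_{i<j}\|\pi_{l,i}\|^2+O_*(1). \tag{6}
$$

*If also $0<l'-l\le l-j+1$, then*

$$
\xi_l(j)-\xi_{l'}(j)=O_*(1). \tag{7}
$$

*Proof.* Fix a step $i$, and write $X=X_{l,i}$, $\pi=\pi_{l,i}$ and $d=l-i$. Let $\phi(x)=x-1-\log x$.

Chernoff's bound gives $\Pr\{d\phi(\chi_d^2/d)/2\ge y\}\le2e^{-y}$. By (5), it follows that $\mathbb E_ie^{d\phi(X)/4}\le3$. Moreover,

$$
|\phi(x)-(x-1)^2/2|\le C(\phi(x)^{3/2}+\phi(x)^2),\qquad \mathbb E_i(X-1)^2=2\|\pi\|^2 .
$$

Thus $Y=\phi(X)-\|\pi\|^2$ satisfies $|\mathbb E_iY|\le Cd^{-3/2}$ and $\mathbb E_iY^2e^{|Y|/8}\le Cd^{-2}$. Hence $\mathbb E_ie^{\pm Y/8}\le e^{Cd^{-3/2}}$. These exponents are summable over $d$, which proves (6).

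For (7), put $\Delta=l'-l$. Every step $i<j$ has $d\ge\Delta$. By Lemma 2(a), both $\sum_{i<j}\|\pi_{l,i}-\pi_{l',i}\|^2$ and $\sum_{i<j}\big|\|\pi_{l,i}\|^2-\|\pi_{l',i}\|^2\big|$ are at most

$$
\sum_{d\ge\Delta}\frac{4\Delta}{d(d+\Delta)}\le4.
$$

Now apply (4) and (6). ∎

Set

$$
v_l=1+V_l,\qquad b_l=\lfloor V_l/4\rfloor,\qquad \Theta_l=\sum_{l-b_l\le j<l}\theta({\bf B}_j),\qquad Z_l=\sum_{j<l-b_l}(X_{l,j}-1).
$$

Note that $b_l+1\asymp v_l$.

**Lemma 4.** *For $0\le l\le n$, we have $\Theta_l=O_*(1)$ and*

$$
\xi_l=Z_l+\log\frac{v_l}{l+1}+O_*(1). \tag{8}
$$

*For $|t|\le1/4$,*

$$
\log\mathbb Ee^{t(Z_l-Z_{l'})}\le Ct^2\log\Big(2+\frac{|l-l'|}{\min\{v_l,v_{l'}\}}\Big). \tag{9}
$$

*Proof.* Write $b=b_l$.

*Step 1: the last $b$ steps.* We may assume $b\ge1$, so that $l\le n-4$. Let $\mu_i$ be the eigenvalues of ${\bf B}_j$. Jensen's inequality, under the measure weighted by $g_i^2$, gives

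$$
\mathbb E_j\frac{g_i^2}{{\bf g}^T{\bf B}_j{\bf g}}\ge\frac1{\operatorname{tr}{\bf B}_j+2\mu_i}\ge\frac1{3\operatorname{tr}{\bf B}_j}.
$$

Since $\operatorname{tr}{\bf B}_{j+1}=\operatorname{tr}{\bf B}_j-{\bf g}^T{\bf B}_j^2{\bf g}/{\bf g}^T{\bf B}_j{\bf g}$, it follows that

$$
\mathbb E_j\operatorname{tr}{\bf B}_{j+1}\le e^{-\theta({\bf B}_j)/3}\operatorname{tr}{\bf B}_j .
$$

Consequently,

$$
\mathbb E\big[e^{\Theta_l/3}\operatorname{tr}{\bf B}_l/\operatorname{tr}{\bf B}_{l-b}\big]\le1 .
$$

On the other hand, $\operatorname{tr}{\bf B}_j=M_{j+1}(j)/M_j(j)$. So (7) gives

$$
\log\operatorname{tr}{\bf B}_j=\log(j+1)-s_{j+1}+O_*(1).
$$

By (3), $s_{l+1}-s_{l-b+1}\le(b+1)/(V_l-b)\le1$. Hence $\log(\operatorname{tr}{\bf B}_{l-b}/\operatorname{tr}{\bf B}_l)\le O_*(1)$, and therefore $\Theta_l=O_*(1)$.

By Lemma 2(b), the last $b$ terms of $\sum_j\|\pi_{l,j}\|^2$ total at most $4\Theta_l$. By (4), over the same steps,

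$$
\mathbb E\exp\Big(\pm\tfrac14\sum(X_{l,j}-1)-\tfrac18\sum\|\pi_{l,j}\|^2\Big)\le1.
$$

Thus these steps contribute $O_*(1)$ to (6).

*Step 2: the earlier steps.* Let $j<l$ and $d=l-j$. We claim that

$$
\|V_d({\bf B}_j)\|_*\le Cv_l. \tag{10}
$$

Let $\Delta\ge2+V_l$ be an integer. The event $V_d({\bf B}_j)\ge20\Delta$ is empty unless $20\Delta\le\min\{d,n-l\}$, so assume this inequality.

The quantity $(d-\Delta)!(d+\Delta)!/d!^2$ decreases with $d$, and $d\le l$. The definition of $M_l(j)$ therefore gives

$$
2\xi_l(j)-\xi_{l-\Delta}(j)-\xi_{l+\Delta}(j)\le K_\Delta(d;{\bf B}_j)-K_\Delta(l;{\bf B}_0).
$$

On the event in question, Lemma 1(a) bounds the right side by $\Delta/8-\Delta/4$. The left side is $O_*(1)$ by (7). The event thus has probability at most $2e^{-c\Delta}$, which proves (10).

Lemma 2(c), (10) and the triangle inequality now yield

$$
\Big\|\sum_{d=b+1}^l\Big(\frac1d-\|\pi_{l,l-d}\|^2\Big)\Big\|_*\le C\sum_{d>b}\frac{v_l}{d^2}\le C .
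$$

Since $\sum_{d=b+1}^l1/d=\log((l+1)/v_l)+O(1)$, we obtain (8).

*Step 3: increments.* Let $\Delta=l'-l>0$. Then $|b_l-b_{l'}|\le\Delta$, so $l-b_l\le l'-b_{l'}$.

For $j<l-b_l$, the coefficient vector of $Z_l-Z_{l'}$ at step $j$ is $\pi_{l,j}-\pi_{l',j}$. By Lemma 2(a), the squared norms of these vectors total at most

$$
\sum_{d>b_l}\frac{4\Delta}{d(d+\Delta)}\le C\log(2+\Delta/v_l).
$$

For $l-b_l\le j<l'-b_{l'}$, the coefficient vector is $-\pi_{l',j}$. These squared norms total at most

$$
\sum_{b_{l'}<d\le b_l+\Delta}\frac1d\le C\log(2+\Delta/v_{l'}).
$$

Both bounds are deterministic, so (4) gives (9). ∎

### A.3 Proof of Theorem 1

Fix $u$, choose a mode $l=l(u)$, and put $v=v_l$. Define

$$
\eta_{l'}=\xi_{l'}-\xi_l+\log\frac{l'+1}{l+1},
$$

so that

$$
W_{l'}(u)=e^{F(u)}(l+1)e^{\xi_l}\,p_{l'}e^{\eta_{l'}} .
$$

For $a\in\{\frac12,1\}$, let $\omega$ be the probability vector proportional to $(p_{l'}^a)_{l'}$. By Lemma 1(b), every fixed moment of $|l'-l|/\sqrt v$ under $\omega$ is bounded. We claim that

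$$
\log\sum_{l'}\omega_{l'}e^{a\eta_{l'}}=O_*(1). \tag{11}
$$

*Lower bound.* Write $\Delta=|l'-l|$. By (8),

$$
\eta_{l'}=Z_{l'}-Z_l+\log(v_{l'}/v)+O_*(1).
$$

If $\Delta\le v/2$, then $v_{l'}\asymp v$, and (9) gives $\|\eta_{l'}\|_*\le C$. Otherwise $\|\eta_{l'}\|_*\le C\log(2+\Delta)$ and $\Delta\le2(\Delta/\sqrt v)^2$. In both cases

$$
\|\eta_{l'}\|_*\le C\log(2+\Delta/\sqrt v).
$$

By Jensen's inequality, the left side of (11) is at least $a\sum\omega_{l'}\eta_{l'}=O_*(1)$.

*Upper bound.* Since $a\le1$, it suffices to bound $\log\sum\omega_{l'}e^{\eta_{l'}}$ from above. Let $\xi^-=\xi_l(\max\{l-10,0\})$. Each $\log X_{l,j}$ is $O_*(1)$, so $\xi_l-\xi^-=O_*(1)$.

Write $e^{\xi_{l'}-\xi^-}=\prod_jX_j'/X_j$, with the following conventions.

- For $j<l'$, put $X_j'=X_{l',j}$ and $\pi'=\pi_{l',j}$. Otherwise put $X_j'=1$ and $\pi'=0$.
- For $j<l-10$, put $X_j=X_{l,j}$ and $\pi=\pi_{l,j}$. Otherwise put $X_j=1$ and $\pi=0$.

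Then $X_j'-X_j=\sum_i(\pi_i'-\pi_i)(g_i^2-1)$. Gaussian integration by parts gives

$$
\mathbb E_j\frac{X_j'}{X_j}=1+2\sum_i\pi_i(\pi_i-\pi_i')\,\mathbb E_j\frac{g_i^2}{X_j^2}\le1+C\sum_i\pi_i(\pi_i-\pi_i')_+ .
$$

The inequality uses Cauchy–Schwarz and $\mathbb E_jX_j^{-4}\le C$, which follows from (5) for $d>10$.

With $d=l-j$, the last sum is at most $4\theta({\bf B}_j)$ and at most $1/d$. When $d>2\Delta$, it is also at most $8\Delta/d^2$ by Lemma 2(a). Use the first bound for $d\le b_l$, the second for $b_l<d\le2\Delta$, and the third for the remaining $d$. The total over $j$ is at most $4\Theta_l+C\log(2+\Delta/v)$.

Dividing each factor by its conditional mean, we obtain

$$
e^{\xi_{l'}-\xi^-}\le e^{C\Theta_l}(2+\Delta/v)^C\,Y_{l'},\qquad Y_{l'}\ge0,\quad\mathbb EY_{l'}=1 .
$$

Also $(l'+1)/(l+1)\le1+\Delta/v$, because $v\le l+1$. Hence

$$
\sum_{l'}\omega_{l'}e^{\eta_{l'}}\le e^{C\Theta_l+\xi^--\xi_l}\sum_{l'}\omega_{l'}(2+\Delta/v)^CY_{l'} .
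$$

The last sum has bounded expectation, and the exponent before it is $O_*(1)$. This proves (11).

*Cancellation of the bias.* Combining (8), (11) and Lemma 1(b) gives

$$
\log\sum_{l'}W_{l'}(u)^a=a\big(F(u)+Z_l\big)+\frac{1+a}2\log v+O_*(1).
$$

In Step 2 of Algorithm 1 the multiples of $\log v$ cancel, since $3\cdot1-4\cdot\frac34=0$. Thus

$$
\mathcal E(u)=Z_{l(u)}+O_*(1).
$$

Finally, $|F'''|\le F''$ implies

$$
|l(u)-l(u')|\le2+e^{|u-u'|}\min\{F''(u),F''(u')\}.
$$

The logarithm on the right of (9) is therefore at most $C(1+|u-u'|)$. Cauchy–Schwarz completes the proof. ∎

### A.4 Proof of Theorem 2

Let $\ell(y)=e^y/(1+e^y)^2$, whose Fourier transform is $\pi\tau/\sinh(\pi\tau)$. A contour shift shows that the transform of $h$ is that of $\kappa$ multiplied by $\sinh(\pi\tau)/(\pi\tau)$. Hence $\ell*h=\kappa$.

Let $\mathcal K$ be the distribution function of $\kappa$. Since $F''(u)=\sum_i\ell(u+\log\sigma_i^2)$, we have

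$$
(F*h)'(u)=\sum_i\mathcal K(u+\log\sigma_i^2).
$$

For $a\ge0$,

$$
\mathcal K(-a)=1-\mathcal K(a)\le C\exp(-e^{a/2}/2).
$$

Define $a_\pm$ by $e^{a_+/2}=C\log(2k)$ and $e^{a_-/2}=C\log(2(n-k+1))$. Take $C$ so large that

$$
k\,\mathcal K(-a_+)\le\tfrac14,\qquad (n-k+1)\,\mathcal K(-a_-)\le\tfrac14 .
$$

Put $u_+=\lceil-\log\sigma_k^2+a_+\rceil$ and $u_-=\lfloor-\log\sigma_k^2-a_-\rfloor$. The function $(F*h)(u)-(k-\frac12)u$ then has slope at least $1/4$ for $u\ge u_+$, and at most $-1/4$ for $u\le u_-$.

Let $f=\mathcal E*h$. By Jensen's inequality for the measure $|h|/\|h\|_1$, the function $f$ satisfies the bound of Theorem 1 with different constants. For $u_0\in\mathbb Z$, put

$$
J(u_0)=\sup_{u\in\mathbb Z}\big(|f(u)-f(u_0)|-|u-u_0|/8\big).
$$

For a small absolute constant $t_0>0$,

$$
\mathbb Ee^{t_0J(u_0)}\le C\sum_{u\in\mathbb Z}e^{(Ct_0^2-t_0/8)|u-u_0|}\le C .
$$

At an integer $u>u_+$, the objective in Step 3 exceeds its value at $u_+$ by at least $(u-u_+)/8-J(u_+)$. The same argument applies to the left of $u_-$. Thus

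$$
u_--8J(u_-)\le\widehat u_k\le u_++8J(u_+).
$$

Exponentiating and applying Markov's inequality proves (2).

For the simultaneous statement, use $e^{a_\pm/2}=C\log(2n)$ for every $k$. The integers $u_\pm$ then take at most $C\nu$ distinct values, and a union bound applies. ∎

### A.5 Proof of Theorem 3

The notation in this subsection is local. We first construct two spectra with nearly equal smoothed counts, and then show that the diagonal cannot distinguish them.

For $t>0$, put $\varphi_t(\sigma)=\sigma^2/(\sigma^2+t)$. For a multiset $\mathcal X$, put $\varphi_t(\mathcal X)=\sum_{\sigma\in\mathcal X}\varphi_t(\sigma)$.

**Lemma 5.** *Let $0<\varepsilon<1$ and $s\ge4$. There are multisets $\mathcal X,\mathcal X'\subset[1,2]$ with $|\mathcal X|=|\mathcal X'|+1\le e^{C_\varepsilon s}$ such that, for all $t>0$,*

$$
|\varphi_t(\mathcal X)-\varphi_t(\mathcal X')-\varphi_t(s)|\le\frac{\varepsilon\,ts^2}{(t+s^2)^2}. \tag{12}
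$$

*Here $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Let $d=\lceil Ks\rceil$, where $K\ge1$ will depend only on $\varepsilon$. Put $a_j=1+j/d$ for $1\le j\le d$, and

$$
\Pi(z)=\prod_{j=1}^d\frac{z-a_j}{z+a_j},\qquad T=\frac{\Pi+1/\Pi}2 .
$$

The function $T$ is even and tends to $1$ at infinity. Partial fractions give

$$
\frac{T(z)-1}{T(s)-1}=\sum_jw_j\frac{s^2-a_j^2}{z^2-a_j^2},
$$

and setting $z=s$ shows that $\sum_jw_j=1$.

Since $0<\Pi(s)\le e^{-2d/s}$, we have $T(s)\ge\cosh2K$. The residues satisfy

$$
\frac1{|\Pi'(a_j)|}\le\frac{4^dd^{d-1}}{(j-1)!(d-j)!}\le C^d,
$$

so $\sum_j|w_j|\le C^d$.

On the imaginary axis, $T(\mathrm i\sqrt t)=\cos\big(2\sum_j\arctan(a_j/\sqrt t)\big)$. Hence

$$
|T(\mathrm i\sqrt t)-1|\le\min\{2,8d^2/t\}\le\frac{CK^2s^2}{s^2+t}.
$$

Direct substitution gives

$$
\sum_jw_j\varphi_t(a_j)-\varphi_t(s)=\frac t{s^2+t}\cdot\frac{T(\mathrm i\sqrt t)-1}{T(s)-1}.
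$$

For large $K$, this is at most half the right side of (12) in absolute value.

It remains to replace the signed measure $w=\sum_jw_j\delta_{a_j}$ by points. Add $M_0$ times Lebesgue measure on $[1,2]$ to both $w_+$ and $w_-$. Choose $M_0\in[Cs^2/\varepsilon,Cs^2/\varepsilon+1]$ so that the total masses are integers. They differ by one.

Cut each measure into consecutive pieces of mass one, and replace each piece by its barycenter. Each piece lies in an interval of length at most $1/M_0$, and these lengths total at most one. Since $|\varphi_t''|\le Ct/(1+t)^2$ on $[1,2]$, Taylor's theorem bounds the additional error by

$$
\frac{Ct}{M_0(1+t)^2}\le\frac{Cs^2}{M_0}\cdot\frac{ts^2}{(t+s^2)^2}.
$$

This proves (12). The number of points is at most $C^d+M_0$. ∎

**Lemma 6.** *Let an $N\times N$ matrix have squared singular values $\lambda_i\in[1/\Lambda,1]$, where $\Lambda=\log^4N$. Suppose that all but $q\le2N^{1/5}$ of them equal one. Put*

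$$
\psi(\alpha)=\sum_i\frac{\lambda_i-1}{1+\alpha(\lambda_i-1)},\qquad \eta_j=\frac{\psi(j/N)}N .
$$

*Then the law of $(r_{j+1}^2)_{0\le j<N}$ is within $o(1)$ in total variation of the product of the laws of $(1+\eta_j)\chi^2_{N-j}$. The error is uniform over such matrices as $N\to\infty$.*

*Proof.* Factor the Gaussian matrix as ${\bf OT}$, with $\bf O$ Haar orthogonal and $\bf T$ upper triangular. These factors are independent, and the $T_{j+1,j+1}^2$ are independent $\chi^2_{N-j}$ variables.

Let ${\bf z}_j\in\mathbb R^q$ consist of the entries of column $j$ of $\bf O$ in the exceptional coordinates. On these coordinates put

$$
{\bf\Gamma}=\operatorname{diag}(\lambda_i-1),\qquad {\bf S}_j=\sum_{i\le j}{\bf z}_i{\bf z}_i^T,\qquad {\bf H}({\bf S})=({\bf I}+{\bf\Gamma S})^{-1}{\bf\Gamma}.
$$

For $0\preceq{\bf S},{\bf S}'\preceq{\bf I}$, we have $\|{\bf H}({\bf S})\|_2\le\Lambda$ and

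$$
{\bf H}({\bf S})-{\bf H}({\bf S}')={\bf H}({\bf S})({\bf S}'-{\bf S}){\bf H}({\bf S}').
$$

The determinant lemma gives

$$
r_{j+1}^2=T_{j+1,j+1}^2\big(1+{\bf z}_{j+1}^T{\bf H}({\bf S}_j){\bf z}_{j+1}\big).
$$

The last factor is a Cholesky pivot of ${\bf O}^T\operatorname{diag}(\lambda_i){\bf O}$, so it lies in $[1/\Lambda,1]$. Write it as $(1+\eta_j)(1+\zeta)$. Since $|\eta_j|\le\Lambda q/N$, we have $1+\zeta\in[1/\Lambda,2]$ for large $N$.

Put $d=N-j$ and $\alpha=j/N$. Let $\mathbb E_j$ condition on the first $j$ columns of $\bf O$ and $\bf T$. Then

$$
\mathbb E_j{\bf z}_{j+1}{\bf z}_{j+1}^T=({\bf I}-{\bf S}_j)/d,\qquad \operatorname{tr}{\bf H}(\alpha{\bf I})=\psi(\alpha).
$$

It follows that $|\mathbb E_j\zeta|\le C\Lambda^2\sqrt q\,\|{\bf S}_j-\alpha{\bf I}\|_F/d$. Each entry of a uniformly random projection of rank $j$ has variance at most $2d/N^2$. Therefore

$$
\mathbb E(\mathbb E_j\zeta)^2\le C\Lambda^4q^3/(dN^2). \tag{13}
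$$

Call the step *good* if $\|{\bf z}_{j+1}\|^2\le q\log^2N/N$. In that case $|\zeta|\le\beta:=4\Lambda q\log^2N/N$, and $N\beta^2=o(1)$. Let $\delta_j$ be the conditional probability that the step is not good. Spherical concentration gives $\mathbb E\delta_j\le2qe^{-(\log N)^2/2}$.

Let $\zeta_1,\zeta_2$ be independent copies of $\zeta$ under its conditional law given a good step. Integrating the product of two likelihood ratios shows that the chi-square divergence of the law of $(1+\zeta_1)\chi_d^2$ from that of $\chi^2_d$ is

$$
\mathbb E(1-\zeta_1\zeta_2)^{-d/2}-1\le\frac d2(\mathbb E\zeta_1)^2+Cd^2\beta^4 .
$$

This also bounds the Kullback–Leibler (KL) divergence. For any fixed admissible $\zeta$, the KL divergence is $\frac d2(\zeta-\log(1+\zeta))\le N^2$.

If $\delta_j\le1/2$, then $|\mathbb E\zeta_1|\le2|\mathbb E_j\zeta|+2\delta_j$. By convexity, the conditional KL divergence of step $j+1$ from its reference law is thus at most

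$$
C\big(d(\mathbb E_j\zeta)^2+N^2\beta^4+N^2\delta_j\big).
$$

For $\delta_j>1/2$, the last term alone is a valid bound.

Conditioning only on $r_1,\dots,r_j$ cannot increase the expected divergence. The chain rule and (13) therefore bound the total KL divergence by

$$
C\Lambda^4q^4\log^8N/N+o(1)=o(1).
$$

Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 3.* For bounded $k$ the claim is trivial after decreasing $c$, so let $k$ be large. Fix a small absolute constant $\varepsilon$, and put

$$
b=\min\{k,n-k+1\},\qquad s_1=c_0\log(2k),\qquad s_2=c_0\log(2b).
$$

Choose $c_0\le1/2$ so small that the multisets of Lemma 5 for $s_1$ and $s_2$ have at most $k^{1/5}$ and $b^{1/5}$ elements, respectively.

Apply Lemma 5 with $s_1$, and take reciprocals. This gives $\mathcal X_1,\mathcal X_1'\subset[\frac12,1]$.

Apply it with $s_2$, and divide by $s_1s_2$. This gives $\mathcal X_2,\mathcal X_2'\subset[1/(s_1s_2),2/(s_1s_2)]$. If $s_2<4$, take instead $\mathcal X_2=\{1/s_1\}$ and $\mathcal X_2'=\varnothing$.

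Put $\tau=s_1^{-2}$. The identities $\varphi_t(1/\sigma)=1-\varphi_{1/t}(\sigma)$ and $\varphi_t(a\sigma)=\varphi_{t/a^2}(\sigma)$ show that, for $i=1,2$,

$$
|\varphi_t(\mathcal X_i)-\varphi_t(\mathcal X_i')-\varphi_t(1/s_1)|\le\frac{\varepsilon\,t\tau}{(t+\tau)^2}. \tag{14}
$$

Let $\bf A$ have singular values $\mathcal X_1\cup\mathcal X_2'$, and let ${\bf A}'$ have singular values $\mathcal X_1'\cup\mathcal X_2$. Append $k-|\mathcal X_1|$ ones to each list. Both matrices then have rank $N=k+|\mathcal X_2|-1\le n$. Pad them with zeros to order $n$. By construction,

$$
\sigma_k({\bf A})\ge\frac12,\qquad 0<\sigma_k({\bf A}')\le\frac4{s_1s_2}. \tag{15}
$$

Lemma 6 applies to the nonzero parts of both matrices. Let $\psi$ and $\psi'$ be their respective functions. For $t=(1-\alpha)/\alpha$,

$$
\frac{\sigma^2-1}{1+\alpha(\sigma^2-1)}=\frac{\varphi_t(\sigma)-\varphi_t(1)}{\alpha(1-\alpha)}.
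$$

Hence (14) gives

$$
|\psi(\alpha)-\psi'(\alpha)|\le\frac{2\varepsilon\tau}{(1-\alpha+\alpha\tau)^2}\le\frac{8\varepsilon\tau}{(1-\alpha+\tau)^2},
$$

which extends to $\alpha=0$ by continuity.

The KL divergence between the two product laws of Lemma 6 is therefore at most

$$
C\sum_{j<N}(N-j)(\eta_j-\eta_j')^2\le\frac{C\varepsilon^2}N\sum_{d=1}^N\frac{(d/N)\,\tau^2}{(d/N+\tau)^4}\le C\varepsilon^2 .
$$

The last step compares the sum with an integral and uses $N\tau\ge1$.

The laws of the two observed diagonals are thus within $C\varepsilon+o(1)\le1/3$ in total variation. By (15), no number is within a factor strictly less than $\sqrt{s_1s_2/8}$ of both $\sigma_k({\bf A})$ and $\sigma_k({\bf A}')$. The two failure probabilities of any estimator consequently sum to at least $2/3$, and one of them is at least $1/3$. ∎
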